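\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}

\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\cD}{\mathcal D}

\title[Learning smoothed probabilistic automata]{Learning Smoothed Probabilistic
Automata in Polynomial Time via Iterative Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Learning a probabilistic automaton from independent samples is at least as hard as
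learning parities with noise, even over two letters. Known efficient algorithms assume
deterministic transitions, well-conditioned parameters, or access to queries. We show
that the problem has polynomial smoothed complexity. If the probabilities of an
arbitrary automaton with $n$ states and $k$ letters are perturbed by independent noise
of size $\sigma$, then the resulting distribution can be learned to total variation
distance $\epsilon$ in time polynomial in $n$, $k$, $1/\sigma$ and $1/\epsilon$. For
automata with polynomial expected word length, it is enough to perturb the initial and
final weights and leave every transition adversarial. The proof has two parts. First,
after perturbation, the distribution of words of a given length determines a small
space of functions that approximately contains every entry of the hidden transition
products of that length. This step amplifies errors by a polynomial factor. Second, a
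resolvent expansion raises the error to any fixed power before the next length is
treated, so that the amplification does not compound.
\end{abstract}

\maketitle

\section{Introduction}

Probabilistic automata are the basic finite-state model of random sequences. They
generate the same distributions as hidden Markov models (HMMs) with an end state
\cite{DDE}. Polynomially many samples suffice to learn them \cite{AW}, but doing so
efficiently would give an algorithm for parities with noise \cite{KMRRSS,MR}. The hard
instances are delicate: two hidden states must look exactly alike for a long time and
then behave differently. It is therefore natural to ask, in the sense of smoothed
analysis \cite{ST}, whether the hardness survives a slight random perturbation.

Three features make this question difficult. First, the alphabet may be binary, so one
letter says very little about the hidden state. Second, the perturbation size $\sigma$
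may be inverse polynomial. An argument that loses a factor $\sigma$ per letter over a
window of logarithmic length then gives only a quasi-polynomial bound. Third, the same
transition matrices act at every position, so there is no fresh randomness as the word
grows. We give a polynomial-time algorithm that handles all three.

\subsection{Related literature}

Automata with deterministic transitions are learnable by state merging when their
states are sufficiently distinguishable \cite{RST,CT}. For nondeterministic transitions
the main tools are spectral \cite{MR,HKZ,BDR}, and their guarantees depend on least
singular values of the model. Huang, Ge, Kakade and Dahleh \cite{HGKD} showed that a
generic HMM is determined by its exact marginals on windows of logarithmic length. As
Sharan, Kakade, Liang and Valiant point out \cite{SKLV}, this leaves open when
learning from polynomially many samples is possible. They prove learnability for random
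emissions when the transitions are sparse, well conditioned, and put little mass on
short cycles.

The closest result to ours is the smoothed analysis of Bhaskara, Chen, Perreault and
Vijayaraghavan \cite{BCPV}. They recover the parameters of an HMM with sparse
transitions, with an exponent that grows with $\log n/\log k$. This is polynomial only
when $k\ge n^{\Omega(1)}$. Another line of work gives the learner conditional queries
\cite{KKMZ}, and in that model Liu and Moitra \cite{LM} learn every HMM. To our
knowledge, no smoothed polynomial bound from ordinary samples was known for a constant
alphabet.

In supervised learning, Freund et al.\ \cite{FKRRSS} learn deterministic automata with
a worst-case graph and random state labels from the labels of all prefixes. Our second
perturbation model follows their idea of keeping the transitions adversarial. Cheng
\cite{Cheng} learns deterministic automata with a uniformly random graph from one label
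per word. The principle that a perturbation lets a complicated function be found one
step at a time appears in \cite{KST}; see also \cite{ABBBN}.

\subsection{Our contributions}

In \S\ref{sec:model} we define two perturbation models. One perturbs every
probability, and the other perturbs only the initial and final weights. Our results
apply to both.
\begin{itemize}
\item In \S\ref{sec:regular} we show that a perturbed automaton has a property that we
call \emph{regularity} (Proposition~\ref{prop:regular}). It is a quantitative form of
an observation of Flanders \cite{Fl} on linear spaces of matrices of bounded rank, and
it places no lower bound on any singular value.
\item In \S\ref{sec:exact} we show that the hidden transition products of a regular
automaton are approximated by polynomials of constant degree in observable functions
(Theorem~\ref{thm:slices}). We also show that moderately accurate approximations at
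shorter lengths give a much more accurate one at the next length
(Lemma~\ref{lem:refine}).
\item In \S\ref{sec:learn} we combine these facts into a polynomial-time algorithm that
uses only independent samples (Theorem~\ref{thm:main}). A supervised version follows
for probabilistic acceptors with worst-case transitions
(Corollary~\ref{cor:acceptor}).
\end{itemize}

In comparison with \cite{SKLV,BCPV}, we allow any alphabet and assume no sparsity or
conditioning. We learn the distribution rather than the parameters, and our hypothesis
is a next-letter predictor rather than an automaton. The degree of our polynomial is an
absolute constant, but a very large one. The proof uses the perturbation of the
stopping weights, so it does not cover HMMs that never stop.

\section{Probabilistic Automata with Perturbed Weights}\label{sec:model}

Let $\Sigma$ be an alphabet of $k$ letters and let $\varnothing$ be the empty word.
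Given nonnegative $n\times n$ matrices $(A_a)_{a\in\Sigma}$, write
$A_w=A_{w_1}\cdots A_{w_t}$ and $T=\sum_aA_a$. A \emph{representation} of a probability
distribution $P$ on $\Sigma^*$ consists of such matrices with $T\one\le\one$ and
nonnegative vectors $\alpha,\beta$ such that
\[
P(w)=\alpha^\top A_w\beta .
\]
A \emph{probabilistic automaton} is a nonnegative triple with $\alpha^\top\one=1$ and
$T\one+\beta=\one$. It starts in state $i$ with probability $\alpha_i$. From state $i$
it stops with probability $\beta_i$, or it writes $a$ and moves to $j$ with probability
$(A_a)_{ij}$.

The learner receives independent words from $P$. It must output a distribution
$\widetilde P$, given by a program that evaluates it and samples from it in polynomial
time.

\subsection{Two Perturbation Models}

Fix $\sigma\in(0,1]$. All noise variables are independent and uniform on $[0,1]$. They
are drawn once, before any word is sampled.
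\begin{description}
\item[Full perturbation] An adversary chooses any probabilistic automaton. Each of the
$d=n(kn+2)$ entries of $\alpha,(A_a),\beta$ is increased by $\sigma$ times a noise
variable. Then $\alpha$ is rescaled to sum to one, and so are the $kn+1$ outgoing
weights of each state.
\item[Endpoint perturbation] An adversary chooses $\bar\alpha,\bar\beta\in[0,1]^n$ and
nonnegative $(A_a)$ with $T\one\le\one$ and $\sum_{t\ge0}T^t\one\le\ell\one$. For noise
vectors $\xi,\zeta$, the target is
\[
P(w)=Z^{-1}(\bar\alpha+\sigma\xi)^\top A_w(\bar\beta+\sigma\zeta),
\]
where the normalizing constant $Z$ is absorbed into $\alpha$.
\end{description}
The parameter $\ell$ bounds the expected duration of a run. No such assumption is
needed for full perturbation, where we set $\ell=1$ in all bounds.

\begin{Ex}[Parity]
The hard instances of \cite{KMRRSS} write uniform bits and remember the parity $b$ of
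those whose positions lie in a secret set. Give the state $(t,b)$ the stopping weight
$\sigma\zeta_{t,b}$. The probability of a word of length $t$ now depends on its partial
parity, so the secret set can be found one position at a time. In this example each
decision is discrete and errors do not accumulate. For a general automaton, passing
from what is observed to the hidden state multiplies errors by about $1/\sigma$, and
this must be done once for every length.
\end{Ex}

\subsection{Weights, Norms and Slices}

Let $Q(u)$ be the probability that a word from $P$ begins with $u$. We write
$P_t,Q_t$ for the restrictions to $\Sigma^t$, and $\bA_t$ for the matrix-valued function
$w\mapsto A_w$ on $\Sigma^t$. A representation is \emph{$\Lambda$-bounded} if all
entries of $\alpha$ and $\beta$ lie in $[1/\Lambda,\Lambda]$.

\begin{Lem}[Prefix and length bounds]\label{lem:prefix}
For a $\Lambda$-bounded representation, $Q(u)=\alpha^\top A_uh$ for a vector $h$ with
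entries in $[1/\Lambda,\Lambda]$, and the expected word length is at most $\Lambda^2$.
\end{Lem}

\begin{proof}
Take $h=\sum_tT^t\beta$. Then $h\ge\beta$, and $\alpha^\top h=1$ gives
$h_i\le\Lambda$. Hence $Q\le\Lambda^2P$. The expected length is
$\sum_{u\neq\varnothing}Q(u)\le\Lambda^2$.
\end{proof}

For functions $F$ on $\Sigma^s$ and $G$ on $\Sigma^{s'}$, their \emph{product} is the
function $(F\otimes G)(uv)=F(u)G(v)$ on $\Sigma^{s+s'}$. For matrix-valued functions
the right side is a matrix product. We write $1_a$ for the indicator of the letter $a$.
The \emph{cost} of a linear combination is the sum of the absolute values of its
coefficients.

For a positive weight $\nu$, put $\|F\|_\nu^2=\sum_wF(w)^2/\nu(w)$. The norm of a
matrix-valued function is the largest norm of an entry. The analysis uses the weights
\[
\mu(w)=\one^\top A_w\one+k^{-|w|},\qquad
\mu^{[j]}(w)=\sum_{w=u_1\cdots u_j}\mu(u_1)\cdots\mu(u_j),
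\]
where the words $u_i$ may be empty. Their elementary properties are collected in
Appendix~\ref{app:facts}. The most important is $\mu(uv)\le\mu(u)\mu(v)$.

Let $F$ be a function on $\Sigma^t$ and let $r+s+r'=t$. A \emph{slice} of $F$ on the
window $(r,s,r')$ is a function on $\Sigma^s$ of the form
\[
w\longmapsto\sum_{u\in\Sigma^r,\ v\in\Sigma^{r'}}\psi(u,v)F(uwv),
\qquad|\psi|\le1 .
\]
It is \emph{one-sided} if $r=0$ or $r'=0$. Slices of $P_t$ are the observable functions
from which we rebuild $\bA_t$.

\section{Regularity and Other Properties of Perturbed Automata}\label{sec:regular}

\subsection{Perturbed Automata Are Regular}

The \emph{flattening} of $f:\Sigma^t\to\R$ at the cut $s\in\{0,\dots,t\}$ is the matrix
with entries $f(uv)/\sqrt{\mu(u)\mu(v)}$, indexed by $u\in\Sigma^s$ and
$v\in\Sigma^{t-s}$.

\begin{Def}[Regularity]\label{def:regular}
A pair $(f,f')$ of functions on $\Sigma^t$ is \emph{$K$-regular} if, at every cut, their
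flattenings $M,M'$ satisfy
\[
\|M^\top p\|\le\theta\ \text{ and }\ \|Mq\|\le\theta
\quad\Longrightarrow\quad|p^\top M'q|\le K\theta
\]
for all unit vectors $p,q$ and all $\theta\in[2^{-\sqrt K},1]$.

Let $K\ge\max(4,n+1,k,L)$ and put $x_{t,j}=\alpha^\top\bA_te_j$. A representation is
\emph{$(K,L)$-regular} if it is $K$-bounded and, for all $1\le t\le L$ and all states
$i,j$, the two pairs
\begin{equation}\label{eq:pairs}
(P_t,\ x_{t,j})\qquad\text{and}\qquad(x_{t,j},\ (\bA_t)_{ij})
\end{equation}
are $K$-regular.
\end{Def}

In each pair the second function is the derivative of the first, with respect to
$\beta_j$ or $\alpha_i$. Regularity thus says that a derivative cannot be large between
an approximate left null vector and an approximate right null vector. The next lemma
shows that this holds at most points of any line.

\begin{Lem}[Matrix pencils]\label{lem:pencil}
Let $M_z=M_0+zM'$, where $M'$ has rank at most $n$, and let $\vartheta,\kappa>0$.
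Consider the set of $z\in\R$ for which there are unit vectors $p,q$ with
\[
\|M_z^\top p\|\le\vartheta,\qquad\|M_zq\|\le\vartheta,\qquad
|p^\top M'q|>\kappa\vartheta .
\]
This set has measure at most $4n^2/\kappa$.
\end{Lem}

\begin{proof}
Suppose it contains points $z_0,\dots,z_n$ at mutual distance at least $2n/\kappa$,
with vectors $p_i,q_i$. For $i\ne j$,
\[
|z_i-z_j|\,|p_i^\top M'q_j|=|p_i^\top M_{z_i}q_j-p_i^\top M_{z_j}q_j|\le2\vartheta ,
\]
so $|p_i^\top M'q_j|\le\kappa\vartheta/n$. The matrix $(p_i^\top M'q_j)_{i,j}$ is then
strictly diagonally dominant and has rank $n+1$, a contradiction. A maximal separated
subset therefore has at most $n$ points, and the intervals of radius $2n/\kappa$ around
them cover the set.
\end{proof}

\begin{Prop}[Regularity after perturbation]\label{prop:regular}
Let $\epsilon,\delta\in(0,1)$. There are computable integers $L$ and $K_1$, polynomial
in $n,k,\ell,1/\sigma,1/\epsilon,1/\delta$, with the following property. In either
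model and for any $K\ge K_1$, with probability at least $1-\delta/2$ the perturbed
representation is $(K,L)$-regular and $P(|w|\ge L)\le\epsilon/2$.
\end{Prop}

\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

This is the only use of the randomness of the target. Regularity refers to the target
alone, so it does not matter that the learner's intermediate choices depend on the
perturbation.

\subsection{A Splitting Lemma}

Fix a $(K,L)$-regular representation. We write $x\lesssim y$ if $x\le K^Cy$ for an
absolute constant $C$. Every function in \eqref{eq:pairs} is bounded by $K^2\mu$, so its
flattenings have Frobenius norm at most $K^3$. They also have rank at most $n$.

Let $H_s$ be the space of functions on $\Sigma^s$ with norm $\|\cdot\|_\mu$. The norm of
a function in $H_s\otimes H_{t-s}$ is the Frobenius norm of its flattening at $s$.

\begin{Lem}[Splitting at a cut]\label{lem:split}
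Let $(f,f')$ be a pair in \eqref{eq:pairs}, let $\theta\in[2^{-\sqrt K},1]$, and let
$0\le s\le t$. There are operators $X_s$ on $H_s$ and $Y_s$ on $H_{t-s}$, of norm
$\lesssim1$, such that
\[
f'=X_sf+Y_sf+R_s,\qquad\|R_s\|_{H_s\otimes H_{t-s}}\lesssim\theta .
\]
Here $X_s$ acts on the first $s$ letters and $Y_s$ on the last $t-s$.
\end{Lem}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_m$ be the singular values of $M$ that exceed $\theta$,
with singular vectors $p_i,q_i$. Then $m\le n$. Put $N_0=M'$ and
$N_i=(I-p_ip_i^\top)N_{i-1}(I-q_iq_i^\top)$. Regularity, together with
$\|M'\|\le K^3$ when $\lambda_i>1$, gives
\[
\|N_{i-1}\|\le K^3\lambda_i,\qquad\|N_m\|\le K\theta .
\]
We have $N_{i-1}-N_i=p_iy_i^\top+x_iq_i^\top$, where $y_i=N_{i-1}^\top p_i$ and
$x_i=(I-p_ip_i^\top)N_{i-1}q_i$ both have norm at most $K^3\lambda_i$. Summing over $i$,
\[
M'=\Big(\sum_i\frac{x_ip_i^\top}{\lambda_i}\Big)M
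+M\Big(\sum_i\frac{q_iy_i^\top}{\lambda_i}\Big)+N_m .
\]
The two operators have norm at most $nK^3$. The matrix $N_m$ has rank at most $n$, so
its Frobenius norm is at most $\sqrt nK\theta$.
\end{proof}

\section{Reconstruction of the Transition Products in the Exact
Setting}\label{sec:exact}

In this section $P_t$ is treated as known. We show that a small family of products of
its slices approximately spans all entries of $\bA_t$.

\subsection{First-Order Expansion}

The expansion below has the form of a tangent vector to the manifold of tensor trains
of fixed rank \cite{HRS}. The point is that its error does not depend on the small
singular values of $f$.

\begin{Lem}[Tangent expansion]\label{lem:tangent}
Let $(f,f')$ be a pair in \eqref{eq:pairs} and let $\theta\in[2^{-\sqrt K},1]$. There is
a linear combination $G$, with $\lesssim1$ terms and cost $\lesssim\theta^{-4}$, such
that $\|f'-G\|_{\mu^{[3]}}\lesssim\theta$. Each term is either $f$ or a product
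$U\otimes1_a\otimes V$, where $U$ and $V$ are one-sided slices of $f$.
\end{Lem}

\begin{proof}
Apply Lemma~\ref{lem:split} at every cut. For $1\le s\le t$ put
\begin{equation}\label{eq:D}
D_s=X_sf-X_{s-1}f=Y_{s-1}f-Y_sf+R_{s-1}-R_s .
\end{equation}
The operators $X_0$ and $Y_t$ are scalars, and
\begin{equation}\label{eq:sumD}
f'=(X_0+Y_t)f+\sum_{s=1}^tD_s+R_t .
\end{equation}

Fix $s$ and let $\|\cdot\|$ be the norm of $H_{s-1}\otimes H_1\otimes H_{t-s}$. Since
$\mu$ is submultiplicative, this norm is at most the norms of $H_s\otimes H_{t-s}$ and
of $H_{s-1}\otimes H_{t-s+1}$. In particular $\|D_s\|\lesssim1$.

Let $\Pi$ project $H_{s-1}$ onto the left singular functions of $f$ at the cut $s-1$
whose singular values exceed $\theta$. Let $\Pi'$ project $H_{t-s}$ onto the right
singular functions at the cut $s$ whose singular values exceed $\theta$. Then
$(I-\Pi')f$ has norm at most $\sqrt n\,\theta$ in $H_s\otimes H_{t-s}$. Both $X_s$ and
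$X_{s-1}$ commute with $\Pi'$, because they act on other letters. The first is bounded
on $H_s\otimes H_{t-s}$ and the second on the triple product. The first expression in
\eqref{eq:D} therefore gives $\|(I-\Pi')D_s\|\lesssim\theta$. By the symmetric argument,
the second expression gives $\|(I-\Pi)D_s\|\lesssim\theta$. Hence
\[
\|D_s-\Pi\Pi'D_s\|\lesssim\theta .
\]
The function $\Pi\Pi'D_s$ is a combination of at most $kn^2$ products
$U\otimes1_a\otimes V$, where $U$ and $V$ are unit singular functions, with
coefficients $\lesssim1$.

It remains to express singular functions as slices. If $U,V$ are the unit singular
functions of one cut with singular value $\lambda>\theta$, then
\[
U(u)=\frac1\lambda\sum_vf(uv)\frac{V(v)}{\mu(v)},\qquad
\frac{|V(v)|}{\mu(v)}\le\frac1\lambda\sum_u\frac{|f(uv)|\,|U(u)|}{\mu(u)\mu(v)}
\le\frac{K^2\|U\|_1}{\lambda}\le\frac{K^3}{\theta}.
\]
So $U$, and likewise $V$, equals $K^3\theta^{-2}$ times a one-sided slice of $f$. Now
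replace each $D_s$ by $\Pi\Pi'D_s$ in \eqref{eq:sumD} and drop $R_t$. Every error is
$\lesssim\theta$ for a weight that is at most $\mu^{[3]}$, and the claim follows.
\end{proof}

\subsection{Second-Order Expansion}

\begin{Thm}[Reconstruction from slices]\label{thm:slices}
Let $1\le t\le L$ and $2^{-\sqrt K}\le\tau^5\le1$. For all $i,j$ there is a linear
combination $G_{ij}$, with $\lesssim1$ terms and cost $\lesssim\tau^{-44}$, such that
\[
\|(\bA_t)_{ij}-G_{ij}\|_{\mu^{[7]}}\lesssim\tau .
\]
Each term is a product of at most seven factors, and each factor is a letter indicator
or a slice of $P_t$.
\end{Thm}

\begin{proof}
Write $x=x_{t,j}$. Lemma~\ref{lem:tangent} for $(P_t,x)$ with $\theta=\tau^5$ gives a
combination $G$ of cost $\lesssim\tau^{-20}$ with $\|x-G\|_{\mu^{[3]}}\lesssim\tau^5$.
The same lemma for $(x,(\bA_t)_{ij})$ with $\theta=\tau$ approximates $(\bA_t)_{ij}$ to
within $\lesssim\tau$ by a combination, of cost $\lesssim\tau^{-4}$, of $x$ and of
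products $U\otimes1_a\otimes V$ formed from one-sided slices of $x$. Define $G_{ij}$ by
replacing $x$ with $G$ throughout this combination, keeping the test functions $\psi$.

By (F3) and (F5) of Appendix~\ref{app:facts}, each slice has $\mu^{[3]}$-norm
$\lesssim1$ and changes by $\lesssim\tau^5$. So each product changes by
$\lesssim\tau^5$ in $\mu^{[7]}$-norm, and the total error is
$\lesssim\tau+\tau^{-4}\tau^5$.

Next consider a one-sided slice of a single term of $G$. Each factor of that term has
$\ell_1$-norm at most one, since $\|P_t\|_1\le1$. The factors outside the window can
therefore be absorbed into $\psi$, which stays bounded by one. What remains is the
product of the factors inside the window with either a scalar in $[-1,1]$ or a slice of
the factor that crosses its boundary. A slice of a slice of $P_t$ is a slice of $P_t$.
Thus a one-sided slice of $G$ is a combination, of cost $\lesssim\tau^{-20}$, of
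products of at most three allowed factors. Multiplying out gives at most $3+1+3$
factors and cost $\lesssim\tau^{-4-20-20}$.
\end{proof}

\subsection{Iterative Refinement}

The coefficients in Theorem~\ref{thm:slices} are large. An estimate of $P_t$ thus gives
a much less accurate approximation of $\bA_t$, and multiplying that approximation by
$\bA_1$ would pass the loss on to the next length. The following lemma restores the
accuracy. It is the classical improvement of an approximate inverse \cite{Sch}, applied
to the series $\sum_t\bA_t=(I-\bA_1)^{-1}$.

\begin{Lem}[Refinement]\label{lem:refine}
Let $t,m\ge1$ and let $W$ be a positive weight on words of length at most $t$ with
$W(uv)\ge W(u)W(v)$. Let $\bB_0=I$ and let $\bB_1,\dots,\bB_{t-1}$ be matrix-valued
functions. Suppose that, for some $\Gamma\ge1$,
\[
\|\bA_s\|_W\le\Gamma\quad(s\le t),\qquad\|\bA_s-\bB_s\|_W\le\theta\quad(s<t).
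\]
Then there is a function $\bF_t$ with
$\|\bA_t-\bF_t\|_W\le\Gamma(2tn^2\Gamma\theta)^m$. It is a signed sum of at most
$m(2t)^m$ products of at most $m$ blocks, each block being $\bB_s$ or
$\bB_s\otimes\bA_1$ with $s<t$.
\end{Lem}

\begin{proof}
Within this proof put $\bB_t=\bB_{t-1}\otimes\bA_1$, and let
$\bE_r=\bB_{r-1}\otimes\bA_1-\bB_r$. The hypothesis on $W$ gives
$\|F\otimes G\|_W\le\|F\|_W\|G\|_W$ for scalar functions. Since $\bE_t=0$ and
$\bA_r=\bA_{r-1}\otimes\bA_1$, we get $\|\bE_r\|_W\le2n\Gamma\theta$ for
$1\le r\le t$. Telescoping gives
\[
\bA_s=\bB_s+\sum_{r=1}^s\bE_r\otimes\bA_{s-r}\qquad(s\le t).
\]
Using this identity $m$ times, we obtain
\[
\bA_t=\sum_{i=0}^{m-1}\ \sum_{r_1+\dots+r_i+s=t}
\bE_{r_1}\otimes\dots\otimes\bE_{r_i}\otimes\bB_s
+\sum_{r_1+\dots+r_m+s=t}\bE_{r_1}\otimes\dots\otimes\bE_{r_m}\otimes\bA_s .
\]
Let $\bF_t$ be the double sum. The last sum has at most $t^m$ terms, each of norm at
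most $n^m(2n\Gamma\theta)^m\Gamma$.
\end{proof}

\begin{Rem}
The learner never finds the functions $\bB_s$ or $\bF_t$. It only needs a dictionary
whose span contains their entries. The lemma requires approximations from \emph{every}
starting state, which is why we perturb the initial weights as well as the final ones.
\end{Rem}

\section{Polynomial-Time Learning in the Sample-Based Setting}\label{sec:learn}

The algorithm receives integers $K$ and $L$. It sets $\tau=K^{-C_0}$ and
$\eta=\tau^{90}$, where $C_0$ is a sufficiently large absolute integer. In round $t$ it
computes nonnegative estimates $\widehat P_t$ and $\widehat Q_t$. It has four
components.

\emph{The generator.} Having written $u\in\Sigma^s$, the generator writes $a$ or stops
with probabilities proportional to $\widehat Q_{s+1}(ua)$ and $\widehat P_s(u)$. It
stops if all these numbers vanish. The letter probabilities are rounded down to
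multiples of $\eta/k$, and the surplus goes to stopping. Let $\widetilde Q(u)$ be the
probability that its output begins with $u$.

\emph{The reference weight.} Put $\rho(u)=\frac12(\widetilde Q(u)+k^{-|u|})$,
$W(\varnothing)=1$, and
\begin{equation}\label{eq:W}
W(w)=\sum_{j\ge1}\ \sum_{w=u_1a_1\cdots u_ja_j}\ \prod_{i=1}^j\frac{\rho(u_i)}{Kk},
\end{equation}
where the $a_i$ are letters and the words $u_i$ may be empty. Such mixtures over restart
positions are a standard device in universal coding \cite{Wi}. The restriction $W_t$ to
$\Sigma^t$ depends only on rounds before $t$. The weight is positive and satisfies
$W(uv)\ge W(u)W(v)$. For $1\le t\le L$ its mass is
$\|W_t\|_1\le K^{-1}(1+K^{-1})^{t-1}\le1$. A draw from $W_t$ returns a blank symbol with
the missing probability.

\emph{Atoms.} The algorithm keeps a list of functions called atoms. Each is defined on
some $\Sigma^s$ with $s\ge1$ and satisfies $0\le\phi\le W$. Products of atoms obey the
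same bound. Initially the atoms are the functions $1_a/(Kk)$.

\emph{Fitting.} To fit $F^\star\in\{P_t,Q_t\}$ with a weight $\nu$ and a dictionary
$\cD$ is to minimize $\|F-F^\star\|_\nu^2$, up to an additive $\eta^2/2$, over
combinations $F$ of $\cD$ with cost at most $\eta^{-134}$. Lemma~\ref{lem:fit} shows how
to do this from samples.

\begin{Alg}\label{alg}
For $t=0,1,\dots,L$:
\begin{enumerate}
\item Let $\cD_t$ be the set of products of at most $728$ current atoms with total
length $t$. In particular $\cD_0=\{1\}$.
\item Fit $P_t$ and $Q_t$ with weight $W_t$ and dictionary $\cD_t$. Let $\widehat P_t$
and $\widehat Q_t$ be the positive parts of the results.
\item For every window $(r,s,r')$ with $r+s+r'=t$ and $s\ge1$:
\begin{enumerate}
\item Fit $P_t$ with weight $W_r\otimes W_s\otimes W_{r'}$ and dictionary
$\cD_r\otimes\cD_s\otimes\cD_{r'}$. Call the result $\widehat F$.
\item Draw $\eta^{-2}$ independent pairs $(u,v)$ from $W_r\otimes W_{r'}$. For each pair
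without a blank, add the atom
\[
\phi_{u,v}(w)=W(w)\left[\frac{\widehat F(uwv)}{K^{17}W(u)W(w)W(v)}\right],
\qquad w\in\Sigma^s,
\]
where $[\,\cdot\,]$ clips to $[0,1]$ and rounds down to a multiple of $\eta$.
\end{enumerate}
\end{enumerate}
Output the distribution $\widetilde P$ of the generator, forced to stop at length $L$.
\end{Alg}

\begin{Thm}[Learning regular representations]\label{thm:regular}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. If $P$
has a $(K,L)$-regular representation, then Algorithm~\ref{alg} uses $K^{O(1)}$ samples
and time, and with probability at least $1-1/K$,
\[
d_{\mathrm{TV}}(P,\widetilde P)\le P(|w|\ge L)+1/K .
\]
\end{Thm}

\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\begin{Thm}[Smoothed learning]\label{thm:main}
In either perturbation model, and for every choice of the adversary, there is the
following guarantee. Given $n,k,\ell,\sigma,\epsilon,\delta$ and independent samples
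from $P$, Algorithm~\ref{alg} with suitable $K$ and $L$ runs in time
\[
\Big(\frac{2nk\ell}{\sigma\epsilon\delta}\Big)^{O(1)}
\]
and outputs $\widetilde P$ with $d_{\mathrm{TV}}(P,\widetilde P)\le\epsilon$. The
probability of failure, over the perturbation and the run of the algorithm, is at most
$\delta$. The exponent is an absolute constant.
\end{Thm}

\begin{proof}
Take $L$ and $K_1$ from Proposition~\ref{prop:regular}, and apply
Theorem~\ref{thm:regular} with $K=\lceil\max(K_0,K_1,2/\epsilon,2/\delta)\rceil$.
\end{proof}

The endpoint model also gives a counterpart of \cite{FKRRSS} for probabilistic
transitions. Unlike their theorem, it perturbs the starting distribution too.

\begin{Cor}[Probabilistic acceptors]\label{cor:acceptor}
Let $(M_a)$ be arbitrary stochastic matrices, $\bar\alpha$ a probability vector, and
$\bar\beta\in[0,1-\sigma]^n$. Let $\alpha$ be the probability vector proportional to
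$\bar\alpha+\sigma\xi$, and put $f(w)=\alpha^\top M_w(\bar\beta+\sigma\zeta)$. For
$\ell\ge2$, suppose words are drawn from $U(w)=\ell^{-1}((1-1/\ell)/k)^{|w|}$ and are
labeled as accepted with probability $f(w)$. Within the time and failure bounds of
Theorem~\ref{thm:main}, one can find $\widehat f$ with
$\mathbb E_U|f-\widehat f|\le\epsilon$.
\end{Cor}

\begin{proof}
Estimate the acceptance rate $p$ by $\widehat p\in[0,1]$ to within $\epsilon/4$. If
$\widehat p\le\epsilon/2$, output zero. Otherwise $p\ge\epsilon/4$, so accepted words
can be sampled efficiently. Their distribution $P=Uf/p$ is an endpoint perturbation with
$A_a=(1-1/\ell)M_a/k$. Learn it to distance $\epsilon/4$ and put
$\widehat f=\widehat p\widetilde P/U$. The error is
$\|\widehat p\widetilde P-pP\|_1\le\epsilon$.
\end{proof}

\section{Conclusions}

Probabilistic automata over any alphabet are learnable from ordinary samples in
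smoothed polynomial time, and $2n$ random numbers at the endpoints are enough to remove
the hard instances. Three questions remain. The first is whether a practical exponent is
possible, for example with the square alone in Lemma~\ref{lem:refine}. The second is
whether it suffices to perturb only the final weights. The third is whether the result
extends to stationary HMMs that never stop, where the final vector is fixed by the
transitions and cannot be varied separately.

\appendix

\section{Standard Facts on Weighted Norms}\label{app:facts}

Let $\nu,\nu'$ be positive weights.
\begin{itemize}
\item[(F1)] If $\nu\le c\nu'$, then $\|F\|_{\nu'}\le\sqrt c\,\|F\|_\nu$. Also
$\|F\otimes G\|_{\nu\otimes\nu'}=\|F\|_\nu\|G\|_{\nu'}$.
\item[(F2)] We have $\|\nu\|_\nu^2=\|\nu\|_1$ and, by Cauchy--Schwarz,
$\|F\|_1^2\le\|\nu\|_1\|F\|_\nu^2$.
\item[(F3)] Let $S$ be a slice of $F$, and let $\bar\nu(w)=\sum_{u,v}\nu(uwv)$ be the
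marginal of $\nu$ on the same window. Cauchy--Schwarz gives
$S(w)^2\le\bar\nu(w)\sum_{u,v}F(uwv)^2/\nu(uwv)$, so $\|S\|_{\bar\nu}\le\|F\|_\nu$.
\item[(F4)] Nonnegativity gives $\mu(uv)\le\mu(u)\mu(v)$. From $T\one\le\one$ we get
$\mu(ua)\le\mu(u)$ and $\sum_{|w|=t}\mu(w)\le n+1=\mu(\varnothing)$. Since the entries
of $\one^\top T^r$ are at most $n$, the marginal of $\mu$ on any window is at most
$n\mu$.
\item[(F5)] We have $\mu^{[i]}\otimes\mu^{[j]}\le\mu^{[i+j]}$ and
$\mu^{[i]}\le\mu^{[i+1]}$. Applying (F4) to each factor shows that, on $\Sigma^t$, the
marginal of $\mu^{[3]}$ on any window is at most $(t+1)^2n^3\mu^{[3]}$.
\end{itemize}

\section{Regularity after Perturbation}\label{app:regular}

We first extend Lemma~\ref{lem:pencil} to all scales, leaving room for normalization.

\begin{Lem}[Regularity along a line]\label{lem:line}
Let $f_0,f'$ be functions on $\Sigma^t$ with $t\le L$, and suppose the flattenings of
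$f'$ have rank at most $n$. Let $\Lambda\ge1$. Outside a set of $z\in\R$ of measure at
most
\[
\Delta=256(L+1)n^2\Lambda^2/\sqrt K ,
\]
the pair $(c(f_0+zf'),\,c'f')$ is $K$-regular for all $c,c'\in[1/\Lambda,\Lambda]$, and
it remains so if $\mu$ is replaced by any weight $\mu'$ with $\mu/4\le\mu'\le4\mu$.
\end{Lem}

\begin{proof}
Fix a cut, and let $M_z,M'$ be the flattenings of $f_0+zf'$ and $f'$ for the weight
$\mu$. The flattenings in question are $cD_1M_zD_2$ and $c'D_1M'D_2$, where $D_1,D_2$
are diagonal with entries in $[1/2,2]$. Suppose $p,q,\theta$ violate regularity. Let
$\tilde p,\tilde q$ be the normalizations of $D_1p,D_2q$. Then
\[
\|M_z^\top\tilde p\|\le4\Lambda\theta,\qquad\|M_z\tilde q\|\le4\Lambda\theta,\qquad
|\tilde p^\top M'\tilde q|>K\theta/(4\Lambda).
\]
Choose an integer $0\le i\le\sqrt K$ with $2^{-i-1}<\theta\le2^{-i}$. Then $z$ lies in
the set of Lemma~\ref{lem:pencil} with $\vartheta=4\Lambda2^{-i}$ and
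$\kappa=K/(32\Lambda^2)$. There are at most $2(L+1)\sqrt K$ choices of the cut and $i$,
and each set has measure at most $128n^2\Lambda^2/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Put $b=\delta/(12d)$, $\Lambda=4d\ell/(\sigma b)^2$ and
$L=\lceil2\Lambda^2/\epsilon\rceil$. With probability at least $1-\delta/4$, all noise
variables lie in $[2b,1-b]$. We bound the remaining failure probabilities on this event.

Suppose all noise variables are at least $b$. The normalizing constants then lie in
$[1,kn+2]$ for full perturbation and in $[(\sigma b)^2,4n\ell]$ for endpoint
perturbation. In both cases they lie in $[1/\Lambda,\Lambda]$, and the representation is
$\Lambda$-bounded. Lemma~\ref{lem:prefix} and Markov's inequality give
$P(|w|\ge L)\le\epsilon/2$.

\emph{The second pair in \eqref{eq:pairs}.} In either model, condition on all noise
except the variable $\xi_i$ added to $\alpha_i$. This fixes $(A_a)$ and $\mu$. We have
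$x_{t,j}=c\,(f_0+\sigma\xi_i(\bA_t)_{ij})$, where $f_0$ is fixed and $1/c$ is a
normalizing constant. By Lemma~\ref{lem:line}, the pair fails to be regular with
probability at most $\Delta/\sigma$.

\emph{The first pair, endpoint perturbation.} Condition on all noise except $\zeta_j$.
With $f'=(\bar\alpha+\sigma\xi)^\top\bA_te_j$, the pair is
$(Z^{-1}(f_0+\sigma\zeta_jf'),\,Z^{-1}f')$ for a fixed $f_0$. The same bound applies.

\emph{The first pair, full perturbation.} Here changing one stopping weight also
rescales transitions, so we move along a Doob transform instead. Fix $j$. Put
$g=(I-T)^{-1}e_j$, $h=\one+zg$ and $D=\operatorname{diag}(h)$, and define
\[
\alpha^z=\frac{D\alpha}{\alpha^\top h},\qquad A_a^z=D^{-1}A_aD,\qquad
\beta^z=D^{-1}(\beta+ze_j).
\]
Since $Th+\beta+ze_j=h$, this is a probabilistic automaton. Its first pair is
\begin{equation}\label{eq:doob}
\Big(\frac{P_t+zx_{t,j}}{\alpha^\top h},\ \frac{h_j\,x_{t,j}}{\alpha^\top h}\Big).
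\end{equation}
When $\one\le h\le2\cdot\one$, its weight $\mu$ is within a factor two of the original.

Let $\omega\in\R^d$ be the vector of perturbed weights before rescaling. It is uniform
on a cube of side $\sigma$. Let $\mathcal C'$ and $\mathcal C''$ be the subcubes on which
the noise variables lie in $[b,1]$ and in $[2b,1-b]$. Let $\Phi_z(\omega)$ be the vector
that has the same normalizing constants as $\omega$ and rescales to
$(\alpha^z,A^z,\beta^z)$. Write $Z_i$ for the normalizing constant of state $i$. For a
transition $e$ from $i$ to $i'$, a stopping weight $e$ at $i$, and an initial weight $e$
at $i$, the coordinates of $\Phi_z(\omega)-\omega$ are respectively
\[
z\,\frac{\omega_e(g_{i'}-g_i)}{1+zg_i},\qquad
z\,\frac{Z_i1_{i=j}-\omega_eg_i}{1+zg_i},\qquad
z\,\frac{\omega_e(g_i-\alpha^\top g)}{1+z\alpha^\top g}.
\]
On $\mathcal C'$ we have $g\ge0$ and $\|(I-T)^{-1}\|_{\infty\to\infty}\le\Lambda$, and
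the differential of $g$ is $(I-T)^{-1}(\mathrm dT)g$. So for $0\le z\le1$, the supremum
and the Lipschitz constant of $\Phi_z-\mathrm{id}$ on $\mathcal C'$, both in
$\ell_\infty$, are at most $z\Lambda^{O(1)}$. Choose $z_0=\Lambda^{-O(1)}$ so that for
$0\le z\le z_0$ they are at most $\sigma b$ and $1/(2d)$ respectively, and
$h\le2\cdot\one$.

For $y\in\mathcal C''$, the map $\omega\mapsto y-(\Phi_z(\omega)-\omega)$ is a
contraction of $\mathcal C'$ into itself. Its fixed point shows that
$\mathcal C''\subseteq\Phi_z(\mathcal C')$. Moreover $\Phi_z$ increases volume by a
factor at most $(1+1/(2d))^d\le2$. Let $\mathcal B$ be the set of $\omega$ for which
$(P_t,x_{t,j})$ is not regular. Then
\[
\operatorname{vol}(\mathcal B\cap\mathcal C'')
\le\frac2{z_0}\int_0^{z_0}
\operatorname{vol}\{\omega\in\mathcal C':\Phi_z(\omega)\in\mathcal B\}\,\mathrm dz
\le\frac{2\Delta}{z_0}\operatorname{vol}(\mathcal C').
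\]
The last step uses Fubini's theorem and applies Lemma~\ref{lem:line} to \eqref{eq:doob}
for each fixed $\omega$.

There are at most $2Ln^2$ pairs in all. For $K$ larger than a polynomial in $\Lambda$
and $L$, their failure probabilities sum to at most $\delta/4$.
\end{proof}

\section{Analysis of the Learning Algorithm}\label{app:alg}

We first control the fits, the generator and the reference weight. We then show that
the new atoms approximate slices, and finish by induction on the round. The constants
hidden in $\lesssim$ depend neither on $C_0$ nor on the round. We choose $C_0$ large in
terms of these constants, and then $K_0$ so that $\tau^5\ge2^{-\sqrt K}$.

\begin{Lem}[Fitting and running time]\label{lem:fit}
Algorithm~\ref{alg} can be implemented with $K^{O(1)}$ samples and time, so that all
fits succeed with probability at least $1-1/(2K)$. If some admissible combination is
within $\eta/2$ of the target, then a successful fit is within $\eta$.
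\end{Lem}

\begin{proof}
There are at most $k+(L+1)^3\eta^{-2}$ atoms, so every dictionary has size $K^{O(1)}$.
Once $(u,v)$ is fixed, $w\mapsto\widehat F(uwv)$ is an explicit combination of $\cD_s$.
Hence the value of any atom, estimate or weight at a word $w$ depends only on values of
previously defined functions at contiguous subwords of $w$. These values can all be
tabulated in the order of definition, using dynamic programming for \eqref{eq:W}.
Because of the rounding, $W(w)$ and the atoms at $w$ have denominators dividing
$(2Kk/\eta)^{|w|+1}$, so bit lengths stay polynomial.

To draw from $W_t$, choose each composition of $t$ into $j$ parts with probability
$K^{-j}$. Then draw each $u_i$ from $\rho$, using a fair coin to choose between the
generator and uniform letters, and draw each $a_i$ uniformly. Return a blank if no
composition is chosen or if the generator stops too early.

In every fit, $\|\nu\|_1\le1$ and the dictionary functions satisfy $0\le\phi\le\nu$.
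Thus $\langle\phi,\phi'\rangle_\nu$ is the mean of $(\phi/\nu)(\phi'/\nu)\in[0,1]$ under
a draw from $\nu$, where blanks contribute zero. Likewise
$\langle\phi,F^\star\rangle_\nu$ is the mean of $\phi/\nu$ on the first $t$ letters of a
sample from $P$. Here a sample contributes zero unless its length is exactly $t$ (for
$P_t$) or at least $t$ (for $Q_t$).

By Hoeffding's inequality, $K^{O(1)}$ fresh draws estimate all these means to within
$\eta^{270}/24$ with the required probability. The empirical version of
$\|F\|_\nu^2-2\langle F,F^\star\rangle_\nu$ is then accurate to $\eta^2/8$ for all
admissible $F$. It is a convex quadratic on an $\ell_1$ ball, and can be minimized to
within $\eta^2/4$ in polynomial time. The last assertion holds because
$\eta^2/4+\eta^2/2\le\eta^2$.
\end{proof}

We say that round $s$ is \emph{accurate} if all its fits are within $\eta$ of their
targets. By (F2), it then satisfies $\|\widehat P_s-P_s\|_1\le\eta$ and
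$\|\widehat Q_s-Q_s\|_1\le\eta$.

\begin{Lem}[Generator error]\label{lem:gen}
If rounds $0,\dots,s$ are accurate, then the first $s$ decisions of the generator can be
coupled with those of $P$ so that they differ with probability at most $3s\eta$. In
particular $\|\widetilde Q_s-Q_s\|_1\le6s\eta$.
\end{Lem}

\begin{proof}
For a prefix $u$, let $y(u)$ be the vector with entries $(Q(ua))_a$ and $P(u)$. Its sum
is $Q(u)$. Let $\widehat y(u)\ge0$ be its estimate. After normalization, the two vectors
are at total variation distance at most $\|y(u)-\widehat y(u)\|_1/Q(u)$. This bound is
trivially valid when $\widehat y(u)=0$. Weighting by $Q(u)$ and summing over the words
of one length gives at most $2\eta$. Rounding adds at most $\eta$. Now couple one
decision at a time.
\end{proof}

The next lemma lets us pass from the unknown weight $\mu$ to the known weight $W$.

\begin{Lem}[Domination]\label{lem:dom}
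Suppose the rounds before $t$ are accurate. On $\Sigma^s$, for each $s\le t$,
\begin{equation}\label{eq:dom}
\mu\le K^5W+R,\qquad R\ge0,\qquad\|R\|_W\lesssim\sqrt\eta .
\end{equation}
In particular $\|\bA_s\|_W\lesssim1$. Moreover, every function $E$ on $\Sigma^t$ with
$|E|\le B\mu^{[7]}$ satisfies
\begin{equation}\label{eq:convert}
\|E\|_W\lesssim\|E\|_{\mu^{[7]}}+B\sqrt\eta .
\end{equation}
\end{Lem}

\begin{proof}
Call a word $u$ of length less than $t$ \emph{bad} if $\mu(u)>4K^2\rho(u)$. The empty
word is not bad. Lemma~\ref{lem:prefix} gives
\[
\mu(u)\le K^2Q(u)+k^{-|u|}\le2K^2\rho(u)+K^2|Q(u)-\widetilde Q(u)| ,
\]
so bad words satisfy $\mu\le2K^2|Q-\widetilde Q|$. By Lemma~\ref{lem:gen}, their total
$\mu$-mass over all lengths is at most $b=12K^4\eta$.

The case $s=0$ of \eqref{eq:dom} is clear. For $s\ge1$, parse $w\in\Sigma^s$ by
repeatedly removing the shortest bad proper prefix, until the remainder has no bad
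proper prefix. This writes $w=u_1a_1\cdots u_ja_j$, where no $u_i$ is bad and $u_ia_i$
is bad for every $i<j$. By (F4) and \eqref{eq:W},
\[
\mu(w)\le\prod_{i=1}^j\mu(u_i)\le(4K^3k)^j\prod_{i=1}^j\frac{\rho(u_i)}{Kk}
\le K^{5j}W(w).
\]
By submultiplicativity, the words with $j$ pieces have total $\mu$-mass at most
$Kb^{j-1}$. Let $R$ be the restriction of $\mu$ to words with $j\ge2$. Since
$K^5b\le1/2$,
\[
\|R\|_W^2\le\sum_{j\ge2}K^{5j}\cdot Kb^{j-1}\lesssim\eta .
\]
This proves \eqref{eq:dom}. The entries of $\bA_s$ lie between $0$ and $\mu$, which
gives the bound on $\|\bA_s\|_W$.

Apply \eqref{eq:dom} to each factor of $\mu^{[7]}$ and use $W(u)W(v)\le W(uv)$. This
gives $\mu^{[7]}\le\Gamma W+R'$ with $\Gamma\lesssim1$, $R'\ge0$ and
$\|R'\|_W\lesssim\sqrt\eta$. Where $R'\le\Gamma W$ we have $\mu^{[7]}\le2\Gamma W$.
Elsewhere $|E|\le2BR'$. Hence
$\|E\|_W\le\sqrt{2\Gamma}\,\|E\|_{\mu^{[7]}}+2B\|R'\|_W$.
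\end{proof}

\begin{Lem}[Atoms approximate slices]\label{lem:atoms}
Suppose rounds $0,\dots,t$ are accurate, and fix a slice $S$ of $P_t$ on a window with
$s\ge1$. With probability at least $1-\eta$ over the draws in step 3(b), some
combination $\widetilde S$ of the new atoms has cost at most $K^{17}$ and satisfies
$\|S-\widetilde S\|_W\lesssim\sqrt\eta$.
\end{Lem}

\begin{proof}
Put $\nu=W_r\otimes W_s\otimes W_{r'}$ and
$F^\circ=K^{17}\nu\,[\widehat F/(K^{17}\nu)]$. Pointwise,
\[
|F^\circ-P_t|\le|\widehat F-P_t|+(P_t-K^{17}\nu)_++K^{17}\eta\,\nu .
\]
Since $P(uwv)\le K^2\mu(u)\mu(w)\mu(v)$, the bound \eqref{eq:dom} shows that the middle
term has $\nu$-norm $\lesssim\sqrt\eta$. So $\|F^\circ-P_t\|_\nu\lesssim\sqrt\eta$.

Let $\psi$ be the test function of $S$. Put
$\widetilde S=K^{17}\eta^2\sum\psi(u,v)\phi_{u,v}$, where the sum is over the drawn
pairs without a blank. Its expectation is the slice of $F^\circ$ with test function
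$\psi$. The marginal of $\nu$ on the window is at most $W_s$, so (F3) gives
$\|\mathbb E\widetilde S-S\|_W\lesssim\sqrt\eta$. Each atom has $W$-norm at most one.
Independence therefore gives
$\mathbb E\|\widetilde S-\mathbb E\widetilde S\|_W^2\le K^{34}\eta^2$, and Markov's
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Fix the expansions of Theorem~\ref{thm:slices} for all $t,i,j$, absorbing slices of
length zero into the coefficients. They involve $\lesssim1$ slices in total, and these
depend only on the target and on $\tau$. The probability that a fit fails, or that
Lemma~\ref{lem:atoms} fails for one of these slices after accurate rounds, is at most
$1/K$. Assume that neither happens.

We prove the following statements by induction on $t$, for an absolute constant $C_1$.
\begin{itemize}
\item[(a)] Round $t$ is accurate.
\item[(b)] If $t\ge1$, there is a function $\bB_t$ with
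$\|\bA_t-\bB_t\|_W\le K^{C_1}\tau$. Its entries are combinations, of cost at most
$K^{C_1}\tau^{-44}$, of products of at most seven atoms available after round $t$.
\end{itemize}

\emph{Statement (a) for rounds up to $t$ implies (b) for $t$.} Slices of $P_t$ and
letter indicators are $\lesssim\mu$ in absolute value. Hence
$|(\bA_t)_{ij}-G_{ij}|\lesssim\tau^{-44}\mu^{[7]}$. Since $\sqrt\eta=\tau^{45}$,
Theorem~\ref{thm:slices} and \eqref{eq:convert} give
$\|(\bA_t)_{ij}-G_{ij}\|_W\lesssim\tau$.

Define $(\bB_t)_{ij}$ by replacing each slice $S$ in $G_{ij}$ with $\widetilde S$, and
by writing each letter indicator as $Kk$ times an atom. All factors have $W$-norm
$\lesssim1$, so this changes $G_{ij}$ by $\lesssim\tau^{-44}\sqrt\eta=\tau$. The cost is
$\lesssim\tau^{-44}$. This argument fixes $C_1$. It does not use (b) for earlier rounds,
so the constant does not grow with $t$.

\emph{Statements (a) and (b) for rounds before $t$ imply (a) for $t$.} Put $\bF_0=I$.
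For $1\le s\le t$, apply Lemma~\ref{lem:refine} at length $s$ with $m=91$. Its
hypotheses hold by (b) and Lemma~\ref{lem:dom}. We obtain $\bF_s$ with
\[
\|\bA_s-\bF_s\|_W\lesssim\tau^{91}=\tau\eta .
\]
Each block involves products of at most eight atoms available before round $s$, and
$8\cdot91=728$. So the entries of $\bF_s$ are combinations of $\cD_s$ with cost
$\lesssim\tau^{-44\cdot91}=\tau^{-4004}$.

With $h$ from Lemma~\ref{lem:prefix}, consider
\[
\alpha^\top\bF_t\beta,\qquad\alpha^\top\bF_th,\qquad
\alpha^\top(\bF_r\otimes\bF_s\otimes\bF_{r'})\beta .
\]
These approximate the targets of the fits in round $t$, in the respective norms, with
error $\lesssim\tau\eta$. Their cost is
$\lesssim\tau^{-12012}=\tau^{48}\eta^{-134}$. For large $C_0$, the errors are at most
$\eta/2$ and the costs are at most $\eta^{-134}$. By Lemma~\ref{lem:fit}, round $t$ is
accurate. This completes the induction.

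Finally, Lemma~\ref{lem:gen} with $s=L$ gives
\[
d_{\mathrm{TV}}(P,\widetilde P)\le P(|w|\ge L)+3L\eta\le P(|w|\ge L)+1/K .\qedhere
\]
\end{proof}

\end{document}
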